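\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\FIXED}{\mathrm{FIXED}}
\newcommand{\Pack}{\mathtt{Pack}}

\begin{document}

\title{Universally Truthful Spectrum Auctions by Rounding the Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of a theorem of Hoefer and Kesselheim on secondary spectrum auctions. There are $n$ bidders, each with one private value for being served, and the feasible sets of winners are downward closed. The theorem converts any algorithm that approximates the maximum \emph{number} of winners within a factor $\psi \le 1$, on every subset of bidders, into a universally truthful mechanism whose expected welfare is an $\Omega(\psi/\log n)$ fraction of the optimum. We show that it is enough to round the bids down to a randomly shifted geometric grid and to run the algorithm on the bidders who tie for first place. This yields the fraction $\psi/(2\lceil \log_2 n\rceil+4)$ without sampling bidders, without a separate second-price auction, and without treating dominant bidders as a special case. The same elementary estimate also proves the theorem for the original mechanism, with a better constant.
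\end{abstract}

\section{Introduction}

Licensed radio spectrum often lies idle in places where other devices could use it. In a \emph{secondary spectrum auction}, the license holder sells local access to such devices. Interference limits which of them can transmit together, and only the devices know what access is worth to them. One therefore looks for a mechanism that elicits these values truthfully, runs in polynomial time, and serves a set of high total value.

Hoefer and Kesselheim~\cite{HK13} gave a general solution for single-parameter bidders and downward-closed constraints. From a $\psi$-approximation algorithm for the unweighted problem they build a universally truthful mechanism that earns an $\Omega(\psi/\log n)$ fraction of the optimal welfare in expectation. The mechanism excludes a random sample of bidders, divides the highest sampled bid by a random power of two, and offers the resulting price to the others. With a small probability $\varepsilon$ it runs a second-price auction instead.

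\paragraph{Our Contribution}
Most of this construction and its analysis serves one purpose. The price must be on the scale of the highest bid, but the highest bidder must not profit from moving it. Sampling achieves this by excluding her. The analysis must then condition on her being sampled and track how much of the optimum survives. Since her value may be almost all of the optimum, it also needs the second-price auction and a case for dominant bidders.

We observe that she need not be excluded. Round all bids down to a geometric grid of ratio $\Theta(n)$, and run the unweighted algorithm on the bidders with the highest rounded bid. \emph{A winner who raises her bid either leaves the input of the algorithm unchanged or becomes its only input.} In both cases she still wins, so the rule can be made truthful. If the grid is shifted at random, the highest rounded bid is a random price of exactly the kind that sampling was meant to supply.

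First, this gives a mechanism with a single random choice and the guarantee $\psi/(2m)$, where $m=\lceil\log_2 n\rceil+2$ (Theorems~\ref{thm:truthful} and~\ref{thm:apx}). For every $\varepsilon$, this is at least $27$ times the explicit bound $\varepsilon(1-\varepsilon)^2\psi/(8m)$ in~\cite{HK13}.

Second, our analysis looks at one bidder at a time and uses only the identity $1+2+\dots+2^{\ell-1}=2^\ell-1$ (Lemma~\ref{lem:price}). It does not split the optimum into level sets, or into large and small bids.

Third, nothing depends on our having changed the mechanism. One more application of the lemma proves the guarantee $\varepsilon(1-\varepsilon)^2\psi/m$ for the mechanism of~\cite{HK13} itself, again with no case for dominant bidders (Theorems~\ref{thm:truthfulHK} and~\ref{thm:apxHK}). No statement proved in~\cite{HK13} is used.

\paragraph{Related Work}
The closest work is~\cite{HK13}, whose framework follows Dobzinski, Nisan and Schapira~\cite{DNS12}. Dividing a sampled maximum by a random power of two also underlies the threshold algorithm of Babaioff, Immorlica and Kleinberg~\cite{BIK07} for matroid secretary problems. Sampling together with a single-winner auction remains a standard way to find the scale of the values; see Assadi, Kesselheim and Singla~\cite{AKS21} and Zhang~\cite{Zhang26}. The latter three papers face online arrivals, richer valuations or stronger incentive constraints, and we make no claim about those settings.

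Other general constructions are deterministic. Babaioff, Lavi and Pavlov convert unweighted algorithms that are bitonic~\cite{BLP05}. They also convert arbitrary algorithms by an iterative ascending auction, with a loss that depends on the range of the values~\cite{BLP09}. Christodoulou, Gkatzelis and Schoepflin~\cite{CGS22} obtain an $O(\log n)$-approximation for downward-closed constraints by a clock auction with adaptive personal prices. With randomization, and computation aside, Afshinmehr et al.~\cite{A26} improve this to $O(\log n/\log\log n)$ by combining four auctions.

Our ingredients are known. Rounding to a randomly shifted geometric grid is the consensus technique of Goldberg and Hartline~\cite{GH03}, who apply it to revenue estimates. Reducing a weighted problem to logarithmically many unweighted ones is classical; see~\cite{Halldorsson00,Kesselheim12}. Threshold payments go back to~\cite{Vickrey61,Myerson81}. Letting a single-winner auction pay for an additive loss, as we do in Theorem~\ref{thm:apxHK}, is also familiar; see, e.g.,~\cite[Section~3.1]{A26}. What we add is the observation that serving only the top class of a sufficiently coarse grid gives both truthfulness and the welfare bound. We are not aware of an earlier proof along these lines.

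\paragraph{Outline}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:rounding} contains the new mechanism and its complete analysis. Section~\ref{sec:sampling} treats the original mechanism. Section~\ref{sec:applications} returns to wireless networks, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Network Model}
We work in the general model of~\cite{HK13}. There is a set $\calN$ of $n\ge1$ bidders and a public family $\calW\subseteq 2^{\calN}$ of \emph{feasible} sets, which can be served simultaneously. The family is \emph{downward closed}: subsets of feasible sets are feasible. As in~\cite{HK13}, bidders who can never be served are deleted beforehand, so every singleton is feasible.

The guiding example is single-hop scheduling on $k$ channels in the SINR model. Bidder $i$ is a link with sender $s_i$ and receiver $r_i$ in a metric space. A set $\calL$ of links can share a channel if there are powers $\sigma_i>0$ with
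\[
\frac{\sigma_i}{d(s_i,r_i)^\alpha}\;\ge\;\beta\Bigl(N+\sum_{j\in\calL\setminus\{i\}}\frac{\sigma_j}{d(s_j,r_i)^\alpha}\Bigr)
\qquad\text{for all } i\in\calL\enspace,
\]
where $\alpha$ is the path-loss exponent, $\beta$ the threshold and $N$ the noise. The feasible sets are the unions of $k$ such sets. Deleting a link only removes terms from the sums, so this family is downward closed.

We are given a deterministic algorithm $\Pack$, called \texttt{UnweightedPacking} in~\cite{HK13}. It receives a set $M\subseteq\calN$, but no bids, and returns a feasible set $\Pack(M)\subseteq M$. For some $\psi\in(0,1]$, this set is always at least $\psi$ times as large as every feasible subset of $M$. By downward closure,
\begin{equation}
\label{eq:pack}
\lvert\Pack(M)\rvert\;\ge\;\psi\,\lvert T\cap M\rvert\qquad\text{for all } T\in\calW\enspace.
\end{equation}
In particular, $\Pack(\{i\})=\{i\}$ for every bidder $i$.

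\paragraph{Mechanism Design}
Bidder $i$ has a private value $w_i\ge0$ for being served and reports a bid $b_i\ge0$. A winner's utility is her value minus her payment. Losers pay nothing and have utility $0$. A deterministic mechanism is \emph{truthful} if bidding $w_i$ maximizes the utility of $i$ for all bids $b_{-i}$ of the others. A randomized mechanism is \emph{universally truthful} if it is truthful for every fixed outcome of its coins.

We say that $i$ \emph{faces the threshold} $\theta_i\in[0,\infty]$ if $\theta_i$ does not depend on $b_i$, she wins when $b_i>\theta_i$, she loses when $b_i<\theta_i$, and she pays $\theta_i$ whenever she wins. Her utility is then either $w_i-\theta_i$ or $0$, and bidding $w_i$ secures the larger of the two. So a mechanism is truthful if every bidder faces a threshold.

We write $b(S)=\sum_{i\in S}b_i$ for the \emph{welfare} of a set $S$. Let $W^\ast$ be a feasible set of maximum welfare, $\OPT=b(W^\ast)$, and $B^\ast=\max_i b_i$. Since singletons are feasible, $B^\ast\le\OPT$. Logarithms are binary, the maximum of the empty set is $0$, and throughout
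\[
m=\lceil\log n\rceil+2\enspace.
\]

\section{Universally Truthful Auctions by Rounding}
\label{sec:rounding}

Algorithm~\ref{alg:rounding} keeps every $m$th power of two, starting at a random offset, and rounds the bids down to these numbers. The highest rounded bid wins, and $\Pack$ resolves ties.

\begin{algorithm}[ht]
Draw $R$ uniformly from $\{0,\dots,m-1\}$\;
Round each $b_i$ down to a point $\bar b_i$ of the grid $\{0\}\cup\{2^{R+mz}\mid z\in\mathbb{Z}\}$\;
Let $M$ be the set of bidders with the highest rounded bid\;
Serve $W:=\Pack(M)$ and charge each $i\in W$ the amount $\theta_i$ in~\eqref{eq:theta}\;
\caption{The rounding mechanism}
\label{alg:rounding}
\end{algorithm}

To define the payments, let $t_i=\max_{j\ne i}\bar b_j$ and $M_i=\{i\}\cup\{j\ne i\mid \bar b_j=t_i\}$, and put
\begin{equation}
\label{eq:theta}
\theta_i=\begin{cases} t_i & \text{if } i\in\Pack(M_i),\\ 2^m t_i & \text{otherwise.}\end{cases}
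\end{equation}
If $\lvert M\rvert\ge2$, then $M_i=M$ for each winner, and all winners simply pay the highest rounded bid. Otherwise there is only one payment to compute. Hence the mechanism calls $\Pack$ at most twice, and it runs in polynomial time if $\Pack$ does.

\begin{theorem}
\label{thm:truthful}
In the model of Section~\ref{sec:prelim}, Algorithm~\ref{alg:rounding} is universally truthful.
\end{theorem}

\begin{proof}
Fix $R$, a bidder $i$, and $b_{-i}$. This determines $t_i$, $M_i$ and $\theta_i$. If $\bar b_i<t_i$, then $i\notin M$ and she loses. If $\bar b_i=t_i$, then $M=M_i$ and she wins exactly if $i\in\Pack(M_i)$. If $\bar b_i>t_i$, then $M=\{i\}$ and she wins. For $t_i>0$, the middle case means $t_i\le b_i<2^mt_i$, so she wins exactly if $b_i\ge\theta_i$. For $t_i=0$, we have $\theta_i=0$ and every positive bid wins. Thus she faces the threshold $\theta_i$.
\end{proof}

The welfare analysis rests on one fact: on a ladder of doubling prices, the prices that a bidder can afford add up to at least her bid minus the lowest price, provided the ladder reaches half her bid. In this section we need only the case $F=\calN$ of the following lemma.

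\begin{lemma}
\label{lem:price}
Fix $P\ge0$ and $F\subseteq\calN$. Draw $p$ uniformly from the $m$ prices $P,P/2,\dots,P/2^{m-1}$, and let $M=\{i\in F\mid b_i\ge p\}$. If $T\subseteq F$ is feasible and $b_i\le2P$ for all $i\in T$, then
\[
\Ex{b(\Pack(M))}\;\ge\;\frac{\psi}{m}\Bigl(b(T)-\frac P2\Bigr)\enspace.
\]
\end{lemma}

\begin{proof}
Every bid in $M$ is at least $p$, so~\eqref{eq:pack} gives
\[
b(\Pack(M))\;\ge\;\psi\,p\,\lvert T\cap M\rvert\;=\;\psi\sum_{i\in T}p\cdot\mathbf{1}[p\le b_i]\enspace.
\]
List the prices as $\delta,2\delta,\dots,2^{m-1}\delta$, where $\delta=P/2^{m-1}\le P/(2n)$. Let $i\in T$, and suppose that exactly $\ell\in\{0,\dots,m\}$ prices are at most $b_i$. Then $b_i\le2^\ell\delta$, because $2^\ell\delta$ is either the next price or $2P$. These $\ell$ prices sum to $(2^\ell-1)\delta\ge b_i-\delta$. Hence the term of $i$ has expectation at least $(b_i-\delta)/m$. Now sum over $i\in T$ and use $\lvert T\rvert\delta\le P/2$.
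\end{proof}

\begin{theorem}
\label{thm:apx}
In the model of Section~\ref{sec:prelim}, the winners $W$ of Algorithm~\ref{alg:rounding} satisfy
\[
\Ex{b(W)}\;\ge\;\frac{\psi}{2(\lceil\log n\rceil+2)}\cdot\OPT\enspace.
\]
\end{theorem}

\begin{proof}
We may assume $B^\ast>0$. Let $P$ be the integer power of two with $P\le B^\ast<2P$. Exactly one of $P,P/2,\dots,P/2^{m-1}$ lies on the grid, and each does so with probability $1/m$. This grid point $p$ is the highest rounded bid, so $M=\{i\in\calN\mid b_i\ge p\}$. Apply Lemma~\ref{lem:price} with $F=\calN$ and $T=W^\ast$, and use $P\le\OPT$.
\end{proof}

\section{Universally Truthful Auctions by Sampling}
\label{sec:sampling}

The theorems of~\cite{HK13} are stated for a particular mechanism, which we restate as Algorithm~\ref{alg:sampling}. We now prove them in that form too.

\begin{algorithm}[ht]
With probability $\varepsilon$, serve only a highest bidder, charge her the highest other bid, and stop\;
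Put each bidder independently into $\STAT$ with probability $\varepsilon$, and let $\FIXED:=\calN\setminus\STAT$\;
Draw $X$ uniformly from $\{0,\dots,m-1\}$, and let $p:=2^{-X}\max_{i\in\STAT}b_i$\;
Serve $W:=\Pack(\{i\in\FIXED\mid b_i\ge p\})$ and charge each winner $p$\;
\caption{The sampling mechanism of Hoefer and Kesselheim~\cite[Algorithm~3]{HK13}}
\label{alg:sampling}
\end{algorithm}

The argument for truthfulness is essentially the original one, phrased in terms of thresholds.

\begin{theorem}
\label{thm:truthfulHK}
In the model of Section~\ref{sec:prelim}, Algorithm~\ref{alg:sampling} is universally truthful.
\end{theorem}

\begin{proof}
Fix the coins. If the mechanism stops in line~1, bidder $i$ faces the threshold $\max_{j\ne i}b_j$. Otherwise, bidders in $\STAT$ face the threshold $\infty$. A bidder $i\in\FIXED$ influences neither $p$ nor the set $M'=\{i\}\cup\{j\in\FIXED\mid b_j\ge p\}$. She faces the threshold $p$ if $i\in\Pack(M')$, and $\infty$ if not.
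\end{proof}

\begin{theorem}
\label{thm:apxHK}
In the model of Section~\ref{sec:prelim} and for every $\varepsilon\in(0,1)$, the winners $W$ of Algorithm~\ref{alg:sampling} satisfy
\[
\Ex{b(W)}\;\ge\;\frac{\varepsilon(1-\varepsilon)^2\,\psi}{\lceil\log n\rceil+2}\cdot\OPT\enspace.
\]
\end{theorem}

\begin{proof}
Fix a highest bidder $i^\ast$. With probability $(1-\varepsilon)\varepsilon$, the mechanism passes line~1 and puts $i^\ast$ into $\STAT$. For each partition with $i^\ast\in\STAT$, Lemma~\ref{lem:price} applies with $P=B^\ast$, $F=\FIXED$ and $T=W^\ast\cap\FIXED$. The conditional expectation of $b(T)$ is $(1-\varepsilon)\,b(W^\ast\setminus\{i^\ast\})\ge(1-\varepsilon)\OPT-B^\ast$. Adding the contribution of line~1 gives
\[
\Ex{b(W)}\;\ge\;\varepsilon B^\ast+(1-\varepsilon)\varepsilon\cdot\frac{\psi}{m}\Bigl((1-\varepsilon)\OPT-\frac32B^\ast\Bigr)\enspace.
\]
The total coefficient of $B^\ast$ is nonnegative because $\psi\le1$ and $m\ge2$.
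\end{proof}

This is eight times the explicit bound at the end of the proof in~\cite{HK13}.\footnote{That proof separates its two cases at $\OPT=8B^\ast$, but its inequality $\OPT/4-2B^\ast\ge\OPT/8$ requires $\OPT\ge16B^\ast$. Moving the boundary repairs it, so the theorem is not affected.} For $n\ge2$ and $\varepsilon$ bounded away from $1$, it is the bound $\Omega(\varepsilon\psi/\log n)\cdot\OPT$ of~\cite[Theorem~4]{HK13}, where $\varepsilon$ is taken to be a small constant.

\section{Applications and Results}
\label{sec:applications}

Our assumptions on $\calW$ and $\Pack$ are those of~\cite{HK13}, so each packing routine that meets them can be used with either mechanism.

\paragraph{Power Control}
The SINR mechanism of~\cite[Algorithm~1]{HK13} is Algorithm~\ref{alg:sampling} with the greedy routine of~\cite{Kesselheim11} in the role of $\Pack$. The original analysis takes as its input that this routine satisfies~\eqref{eq:pack} with a constant $\psi=\kappa$. With the same input, Theorems~\ref{thm:truthfulHK} and~\ref{thm:apxHK} give Theorems~1 and~2 of~\cite{HK13}.

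For completeness, here is a precise source for such a routine. Kesselheim~\cite[Theorems~1 and~4]{Kesselheim12} considers one channel, an arbitrary metric space, fixed $\alpha$, threshold $\beta\ge1$, noise $N>0$ and unbounded powers. His polynomial-time algorithm selects, from any given set of links, a subset that can share the channel, together with suitable powers. The subset has at least a constant fraction $\psi_0$ of the maximum size.

To fill $k$ channels from a set $M$, run this algorithm $k$ times, each time on the links not yet selected. Let $S$ be the union of the outputs. For a feasible set $T$, partition $T\cap M$ by channel into $T_1,\dots,T_k$. The links of $T_j\setminus S$ are available in round $j$, so that round selects at least $\psi_0\lvert T_j\setminus S\rvert$ links. Summing over $j$ gives $\lvert S\rvert\ge\psi_0(\lvert T\cap M\rvert-\lvert S\rvert)$, which is~\eqref{eq:pack} with $\psi=\psi_0/(1+\psi_0)$. In this setting Algorithm~\ref{alg:rounding} is therefore a universally truthful polynomial-time $O(\log n)$-approximation.

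\paragraph{General Packing Problems}
The welfare proofs use $n$ only through the inequality $\lvert T\rvert\le n$ in Lemma~\ref{lem:price}. If all feasible sets are publicly known to have at most $r$ members, one may take $m=\lceil\log r\rceil+2$ in both mechanisms. Theorems~\ref{thm:apx} and~\ref{thm:apxHK} then hold with $r$ in place of $n$.

\section{Conclusion}
\label{sec:conclusion}

For single-parameter bidders and downward-closed constraints, one random rounding of the bids turns an unweighted approximation algorithm into a universally truthful mechanism with a logarithmic loss in welfare. The mechanism is the uniform distribution over $\lceil\log n\rceil+2$ deterministic truthful auctions, and its analysis is a geometric sum. It does compare the rounded bids of all users before serving anyone. When bidders arrive online, or may only be offered ascending prices, our argument does not apply as it stands.

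\end{document}
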